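# Which Hansen-Jagannathan rankings can be tested with many assets?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what can be learned about the Hansen-Jagannathan ranking of two misspecified factor models when the number of assets $N$ exceeds the number of dates $T$ and the covariance matrix of returns is unrestricted. Call a ranking *fragile* if one additional asset could overturn it without breaching a given bound on the Sharpe ratio, and *robust* otherwise. For identified models with Gaussian errors and $T/N\to\kappa<1$, the highest power of a level-$\alpha$ test tends to one at every robust ranking. At every fragile ranking it tends to exactly $\Phi(\sigma-z_\alpha)$, where $\sigma^2=-\{\log(1-\kappa)+\kappa\}/2$, however large the gap between the models. We obtain this from the exact asymptotic power envelope for general hypotheses that are invariant to repackaging the assets.

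We also construct a one-step test that is uniformly valid for any $N$, with dependent non-Gaussian data, weak factors, and nested or non-nested models. Under conditions that are needed only for power, it detects the robust rankings and is efficient when $N/T\to\infty$.

**Keywords:** model comparison, stochastic discount factor, power envelope, weak factors, good-deal bounds

**JEL Codes:** C12, C55, G12

## 1 Introduction

Misspecified asset pricing models are commonly ranked by the distance of Hansen and Jagannathan (1997), hereafter HJ. Tests of such rankings are available for a fixed number of test assets (Kan and Robotti (2009); Gospodinov, Kan, and Robotti (2013)). Small cross-sections discriminate poorly between models, so researchers now use hundreds of assets.

Carrasco and Nokho (2026) extend these tests to arbitrarily large cross-sections by regularizing the covariance matrix of returns. They argue that a difference of HJ distances can be well behaved even when each distance is not. Their theory requires strong factors and a source condition, which keeps loadings and pricing errors away from directions of small variance. It also uses different limit laws for different relations between the models. They leave open both inference with weak factors and a one-step comparison test.

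This paper asks which rankings the data can establish when such conditions are not taken on trust. For traded factors the ranking does not depend on the test assets (Barillas and Shanken (2017)). The question therefore concerns consumption growth, liquidity, powers of the market return, and other factors that returns do not span.

We make three contributions. First, we compute the smallest value to which additional assets can drive the difference of squared HJ distances, and show that one asset always suffices. This divides rankings into robust and fragile ones.

Second, and this is the main result, we find the exact limit of the power envelope. When $N/T$ tends to a limit above one, the envelope depends on the alternative only through an integer: the number of assets that must be added to make the null hypothesis true. Carrasco and Nokho use $N=647$ and $T=407$. At that ratio, the limiting power of the best valid 5% test against any fragile ranking is 11%. No choice of regularization can improve on this.

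Third, we give one test that is valid in all the cases they leave open. It uses regularization only to select portfolios, so the source condition affects its power and not its size. We bound the local power of every competing test and show that ours attains the bound when $N/T\to\infty$.

The closest earlier work concerns impossibility in high dimension. Eldan (2015) compared Wishart laws with adjacent degrees of freedom to show that estimating a conditional correlation requires a sample size proportional to the dimension. Our bound on power builds on that device. Related worst-case bounds are in Verzelen and Gassiat (2018), Kong and Valiant (2018), and Bradic, Fan, and Zhu (2022). Shah and Peters (2020) prove that nonparametric tests of conditional independence have no power, and Lundborg, Shah, and Peters (2022) do so for infinite-dimensional Gaussian data. To our knowledge, the exact envelope at each alternative and the description of the testable rankings are new. Our constant $\sigma^2$ is the one found for sphericity tests by Onatski, Moreira, and Hallin (2013), evaluated formally at a spike of $-1$. When the eigenvalues lie in a known interval away from zero, Hong, Li, and Pan (2026) estimate the maximal Sharpe ratio with $N>T$, and Lu (2026) finds the minimax rate for a regression coefficient. We assume no such interval.

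On the economic side, our bound on the difference of distances extends the good-deal reasoning of Cochrane and Saá-Requejo (2000) from prices to rankings. Its one-sided role recalls Donoho (1988). Weak factors under misspecification are studied by Gospodinov, Kan, and Robotti (2014), Kleibergen and Zhan (2022), and Kong (2023). Shi (2015) and Schennach and Wilhelm (2017) give one-step comparison tests for identified likelihood models.

Section 2 defines robust rankings. Section 3 derives the power envelope. Section 4 presents the test and Section 5 concludes. All proofs are in the appendix.

## 2 Model comparison and omitted assets

### 2.1 Pricing errors and the Gram matrix

Let $r_t$ be $N$ excess returns with mean $\mu_2$ and nonsingular covariance matrix $V_{22}$. Let $f_t$ collect the factors of both models. Their number $K$ is fixed, their covariance matrix is $V_{11}$, and $V_{21}=V_{12}'=\mathrm{Cov}(r_t,f_t)$. A tilde denotes a demeaned variable, and $\succeq$ is the positive semidefinite order.

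Model $m\in\{a,b\}$ proposes the stochastic discount factor $1-\tilde f_t'\theta$. Here $\theta$ lies in the space $\Theta_m$ of vectors that vanish outside the factors of that model. As in Kan and Robotti (2008),
$$\delta_m^2=\min_{\theta\in\Theta_m}(\mu_2-V_{21}\theta)'V_{22}^{-1}(\mu_2-V_{21}\theta),\qquad \Delta=\delta_a^2-\delta_b^2 .$$
To establish that $b$ is the better model, one must reject $H_0:\Delta\le0$.

Put $A=[\mu_2,V_{21}]$ and define
$$q_t=A'V_{22}^{-1}\tilde r_t,\qquad G=\mathrm{Var}(q_t)=A'V_{22}^{-1}A=\begin{bmatrix}G_{00}&G_{0f}\\G_{f0}&G_{ff}\end{bmatrix}.$$
The entries of $q_t$ are the demeaned returns on the tangency portfolio and on the factor-mimicking portfolios. We call $G$ the Gram matrix. It is unchanged by *repackaging*, that is, by any nonsingular linear transformation of the returns. It determines the distances through
$$\delta_m^2(G)=\min_{\theta\in\Theta_m}(1,-\theta')\,G\,(1,-\theta')' .$$
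The function $\Delta(G)$ is continuous wherever $G_{ff}\succ0$.

The entry $G_{00}$ is the maximal squared Sharpe ratio, and $V_{11}-G_{ff}$ is the covariance matrix of the unspanned part of the factors. We maintain a known bound $h<\infty$ on the Sharpe ratio. The possible Gram matrices then form the compact set
$$\mathcal G=\{G\succeq0:\ G_{00}\le h^2,\ G_{ff}\preceq V_{11}\}.$$

Let $x_t$ be a list of linearly independent portfolios, with corresponding quantities $q_t^x$ and $G_x$. Then $q_t^x$ is the linear projection of $q_t$ on $\tilde x_t$, so
$$G-G_x=\mathrm{Var}(q_t-q_t^x)\succeq0,\qquad \mathrm{rank}(G-G_x)\le N-\dim x_t .\tag{1}$$
Thus adding assets raises the Gram matrix.

### 2.2 Robust and fragile rankings

**Definition 1.** *The robust gap is*
$$\underline\Delta(G)=\inf\{\Delta(\bar G):\ \bar G\in\mathcal G,\ \bar G\succeq G\}.$$
*A ranking $\Delta(G)>0$ is fragile if $\Delta(\bar G)\le0$ for some such $\bar G$, and robust otherwise.*

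**Proposition 1.** *Let $G\in\mathcal G$.*

1. *For each $\bar G\in\mathcal G$ with $\bar G\succeq G$, there is a vector $v$ such that $G+vv'\in\mathcal G$ and $\Delta(G+vv')\le\Delta(\bar G)$.*

2. *Suppose $G_{ff}\succ0$. Write $v=(v_0,v_f')'$, let the subscript $m$ select the factors of model $m$, and put $\theta_m=G_{mm}^{-1}G_{m0}$. Then*
$$\underline\Delta=\Delta+\min_{v}\left\{\frac{(v_0-v_a'\theta_a)^2}{1+v_a'G_{aa}^{-1}v_a}-\frac{(v_0-v_b'\theta_b)^2}{1+v_b'G_{bb}^{-1}v_b}\right\},\tag{2}$$
*where the minimum is over $v_0^2\le h^2-G_{00}$ and $v_fv_f'\preceq V_{11}-G_{ff}$. The ranking is robust if and only if $\underline\Delta>0$.*

The vector $v$ describes one new asset with unit variance that is uncorrelated with the existing ones. Its mean is $v_0$ and its covariance with the factors is $v_f$. If all factors are traded, then $v_f=0$ and $\underline\Delta=\Delta$, which is the irrelevance result of Barillas and Shanken.

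**Example.** Let model $a$ have only traded factors, with maximal Sharpe ratio $s_a$. Let model $b$ have one factor, whose mimicking portfolio has Sharpe ratio $s_b\ge0$ and explains a share $R^2$ of its variance. Then
$$\underline\Delta=\Big(s_b\sqrt{R^2}-\sqrt{(h^2-G_{00})(1-R^2)}\Big)_+^2-s_a^2 .$$
Model $b$ is better as soon as $s_b>s_a$. With $R^2=1/4$, that ranking is fragile unless $s_b>2s_a$, even when $G_{00}=h^2$. If $a$ has no factors, the question is whether the factor of $b$ is priced. The answer is then robust exactly when the good-deal interval for its risk premium excludes zero.

### 2.3 Overview of the argument

Robustness refers to assets outside the sample, so it may seem irrelevant to a hypothesis about the observed assets. When $N>T$, however, many portfolios have zero return at every sample date. Population risk could be very small in one of those directions with little visible effect on the data. Leverage turns such a portfolio into an ordinary asset, and the HJ distance counts it in full. An omitted asset can therefore be concealed inside the observed cross-section.

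Concealment leaves one trace, since it removes a degree of freedom from the $T\times T$ matrix of inner products of returns. We show that this trace cannot be erased and that it is all the evidence there is. In the other direction, (1) says that a few portfolios always bound $G$ from below. This is enough to establish a robust ranking.

## 3 The power envelope

### 3.1 Main result

**Assumption 1.** *The factors are stationary and ergodic with a given law, and $V_{11}\succ0$. Returns satisfy*
$$r_t=\mu_2+\beta\tilde f_t+\epsilon_t,$$
*where the $\epsilon_t$ are i.i.d. $\mathcal N(0,\Sigma_\epsilon)$ and independent of the factors. The parameters $(\mu_2,\beta,\Sigma_\epsilon)$ are restricted only by $V_{22}\succ0$ and $G\in\mathcal G$. Also $N\ge K+1$.*

The factors may be non-Gaussian and serially dependent. A test that is valid in a larger model is valid in this one, so our upper bounds on power apply to it.

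We consider any null hypothesis $G\in\mathcal H$, with $\mathcal H\subset\mathcal G$ nonempty. Let $\pi_{N,T}(G)$ be the supremum of the power at an alternative with Gram matrix $G$, taken over all tests of level $\alpha\in(0,1)$. The proof shows that it depends on the alternative only through $G$. Define
$$J=\min\{\mathrm{rank}(\bar G-G):\ \bar G\in\mathcal H,\ \bar G\succeq G\},\qquad \min\emptyset=\infty .$$
Write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and
$$\sigma^2=-\tfrac12\{\log(1-\kappa)+\kappa\},\qquad 0\le\kappa<1 .$$

**Proposition 2.** *Suppose Assumption 1 holds and $G\in\mathcal G\setminus\mathcal H$. Put $n=N-K-1$.*

1. *If $J<\infty$ and $n\ge T+J+2$, then*
$$\pi_{N,T}(G)\le\alpha+\sqrt{\alpha\big(e^{J^2\bar\sigma^2}-1\big)},\qquad \bar\sigma^2=\frac12\left\{\log\frac{n-J-1}{n-J-1-T}-\frac{T}{n+J}\right\}.$$

2. *Suppose $\mathcal H$ contains each of its limit points $\bar G$ that satisfies $\bar G\succeq G$. If $T\to\infty$ and $T/N\to\kappa\in[0,\infty]$, then*
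$$\pi_{N,T}(G)\to\begin{cases}\Phi(J\sigma-z_\alpha)&\text{if }\kappa<1\text{ and }J<\infty,\\ 1&\text{otherwise.}\end{cases}$$

By Proposition 1, the integer $J$ is either one or infinite in a comparison of two models.

**Corollary 1.** *Suppose Assumption 1 holds, $G_{ff}\succ0$, $\Delta(G)>0$, and $T/N\to\kappa<1$. The power envelope for $H_0:\Delta\le0$ tends to one if the ranking is robust, and to $\Phi(\sigma-z_\alpha)$ if it is fragile. A test that is consistent against a single fragile ranking has size tending to one.*

**Table 1.** Limiting power of the best 5% test against a fragile ranking

| $N/T$ | $\le1$ | 1.01 | 1.1 | 1.25 | 647/407 | 2 | 5 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| Power | 1 | 0.38 | 0.22 | 0.16 | 0.11 | 0.09 | 0.06 | 0.05 |

For $N=647$, $T=407$ and $K\le11$, the finite-sample bound of Proposition 2 is below 0.16.

### 3.2 Interpretation

The ceiling holds at each fragile alternative, including those with diagonal errors or rapidly decaying eigenvalues. The null laws that enforce it have a covariance matrix between $\varepsilon$ and $1+O(1/N)$ times the true one. Lemma 2 in the appendix shows that any $\varepsilon\le1$ with $\varepsilon=o(\sqrt N/T)$ gives the same limiting bound. When $N/T^2\to\infty$, no small eigenvalue is needed.

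There is no conflict with the limit theorems of Carrasco and Nokho. They assume that $\beta'\beta/N$ has a positive definite limit and that $\|\Sigma_\epsilon\|=o(N)$. The portfolios $(\beta'\beta)^{-1}\beta'r_t$ then track the factors with vanishing error variance, so $\underline\Delta-\Delta\to0$ by (2). Their factors are asymptotically traded. Corollary 1 describes what happens when some factor risk remains unspanned.

One could instead take the regularized distance itself as the target, but it depends on how the assets are packaged. If $G\succ0$, repackaging turns the ridge Gram matrix into $A'(V_{22}+D)^{-1}A$ for an arbitrary $D\succ0$. This can be any matrix strictly between $0$ and $G$, so either of two non-nested models can be made to win. The effect parallels that in Kandel and Stambaugh (1995).

Proposition 2 also covers other hypotheses. For $K=2$, the hypothesis $(V_{11}-G_{ff})_{12}=0$ states that two variables have zero partial correlation given $N$ others. Whenever $V_{11}-G_{ff}\succ0$ and the hypothesis is false, $J=1$. Table 1 is therefore also the envelope for testing one coefficient in a Gaussian regression with an unrestricted design covariance matrix.

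An envelope is computed one alternative at a time. Even for robust rankings, no single test has power under all packagings.

**Corollary 2.** *Under Assumption 1 with $N\ge T+K+2$, the infimum of the power of a level-$\alpha$ test over the repackagings of any alternative is at most $\alpha$.*

Some structure, such as a source condition, is thus needed for power. The next section shows that none is needed for validity.

## 4 A test that is valid for any number of assets

### 4.1 Construction and size

We now drop Assumption 1.

**Assumption 2.** *For a fixed constant $C$:*

*(i) $(r_t,f_t)$ is stationary and absolutely regular, with mixing coefficient at lag $l$ at most $Ce^{-l/C}$.*

*(ii) $E(u'\tilde r_t)^6\le C(u'V_{22}u)^3$ for all $u$, and $E\|\tilde f_t\|^6\le C$.*

*(iii) $V_{22}\succ0$ and $G_{00}\le h^2$.*

There is no condition on $N$, on the size of the eigenvalues, on the strength of the factors, or on the relation between the models.

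Since $V_{11}$ is now unknown, we view $\underline\Delta$ as a function of $\vartheta=(G,V_{11})$. Some factors may be declared traded, meaning that they are known portfolios of the test assets. Let $\mathcal T$ be the convex set of pairs for which $G\in\mathcal G$ and the rows of $V_{11}-G_{ff}$ belonging to those factors vanish. Inner products and norms on $\mathcal T$ are the Frobenius ones.

Put $T_0=\lceil T^{4/5}\rceil$, $T_1=T-2T_0$, $\ell=\lceil\log^2T\rceil$, and $\tau_T=\log\log T$. Take $\alpha<1/2$.

*Step 1.* Use the first $T_0$ dates, in any way, to choose a list $x_t$ of linearly independent portfolios and a direction $g\in\mathrm{span}\,\mathcal T$ with $\|g\|\le1$. The length of the list is bounded by a constant, and its span must contain the declared traded factors.

*Step 2.* On the last $T_1$ dates, compute the sample counterpart $\hat\vartheta$ of $\vartheta_x=(G_x,V_{11})$. With $e_t=(1,\tilde f_t')'$, its influence function is the centered version of
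$$\psi_t^x=\big(q_t^xe_t'+e_tq_t^{x\prime}-q_t^xq_t^{x\prime},\ \tilde f_t\tilde f_t'\big).$$
Sum the centered sample counterpart of $\langle g,\psi_t^x\rangle$ over consecutive batches of $\ell$ dates. Let $\hat\omega^2$ be the mean squared batch sum divided by $\ell$.

*Step 3.* Compute
$$L_T=\inf\Big\{\underline\Delta(u):\ u\in\mathcal T,\ \ \|u-\hat\vartheta\|\le\frac{\tau_T}{\sqrt{T_1}},\ \ \langle g,\hat\vartheta-u\rangle\le\frac{z_\alpha(\hat\omega+1/\tau_T)}{\sqrt{T_1}}\Big\},\tag{3}$$
with $\inf\emptyset=\infty$. Reject $H_0:\Delta\le0$ when $L_T>0$.

The dimension of (3) does not depend on $N$. The construction combines data splitting (Cox (1975)) with a preliminary confidence region (Berger and Boos (1994)).

**Proposition 3.** *With the supremum taken over all $N$ and all laws satisfying Assumption 2,*
$$\limsup_{T\to\infty}\ \sup P(L_T>\underline\Delta)\le\alpha .$$
*Since $\underline\Delta\le\Delta$, the test has uniform asymptotic level $\alpha$.*

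For fixed $N$, one may take $x_t=r_t$ and replace $\underline\Delta$ by $\Delta$ in (3). The same proof then gives a uniformly valid one-step test in the classical setting.

### 4.2 Power and optimality

Consider laws satisfying Assumption 2 with $\vartheta\to\vartheta_0$. Call $\vartheta_0$ *regular* if it is in the relative interior of $\mathcal T$ and $\underline\Delta$ is twice continuously differentiable near it. Almost every point of $\mathcal T$ is regular, because $\underline\Delta$ is semialgebraic. Let $\nabla$ be its gradient within $\mathrm{span}\,\mathcal T$ at $\vartheta$. Let $\omega^2$ be the long-run variance of $\langle\nabla,\psi_t\rangle$, where $\psi_t$ is $\psi_t^x$ for $x_t=r_t$.

**Proposition 4.**

1. *Suppose $G_{ff}\succ0$ at $\vartheta_0$ and $\|G-G_x\|=o_p(1)$. If $\underline\Delta(\vartheta_0)>0$, then $P(L_T>0)\to1$.*

2. *Suppose $\vartheta_0$ is regular and $\liminf\omega>0$. If $\|G-G_x\|=o_p(T^{-1/2})$ and $g=\nabla/\|\nabla\|+o_p(1/\tau_T)$, then for every $s$,*
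$$P\big(L_T>\underline\Delta-s\omega/\sqrt T\big)\to\Phi(s-z_\alpha).$$

3. *Suppose $\vartheta_0$ is regular, $\liminf\omega>0$, the data are i.i.d. Gaussian, and $T/N\to\kappa<1$. Let $L_T^*$ be any lower confidence bound for $\Delta$ with asymptotic coverage at least $1-\alpha$, uniformly over i.i.d. Gaussian laws with $\vartheta\in\mathcal T$ and $V_{11}$ near its limit. Then for $s\ge0$,*
$$\limsup P\big(L_T^*>\underline\Delta-s\omega/\sqrt T\big)\le\Phi\big(\sqrt{s^2+\sigma^2}-z_\alpha\big).$$

The competitor in part 3 is only required to cover $\Delta$, yet its accuracy is governed by $\underline\Delta$. When $\kappa=0$, the bound $L_T$ is efficient. At the ratio $647/407$, where its limiting power is 80%, that of the best competitor is at most about 81%.

### 4.3 Choice of the portfolios

Ridge regression supplies the portfolios under the source condition of Carrasco and Nokho. Let $\Sigma=V_{22}/N$.

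**Proposition 5.** *Suppose Assumption 2 holds, $\mathrm{tr}\,\Sigma=O(1)$, and $A=\Sigma^2U$ with $\|U\|^2=O(N)$. Compute $\hat W=(\hat\Sigma+\gamma I)^{-1}\hat A$ from the first $\lfloor T_0/3\rfloor$ dates, with $\gamma=T_0^{-1/3}$. If the span of $x_t$ contains $\hat W'r_t$, then*
$$\|G-G_x\|=O_p(T_0^{-2/3})=o_p(T^{-1/2}).$$

For $g$, take the normalized gradient at the estimate of $\vartheta_x$ from the last third of the first $T_0$ dates, or zero if it is undefined. At a regular point with nonzero gradient its error is $O_p(T_0^{-1/2})$, as Proposition 4 requires.

### 4.4 Non-Gaussian errors

The exact envelope uses the rotation invariance of Gaussian errors. The impossibility of establishing a fragile ranking does not.

**Proposition 6.** *Modify Assumption 1 so that $\epsilon_t=\Sigma_\epsilon^{1/2}\xi_t$ with $\Sigma_\epsilon\succ0$. Let the $\xi_{it}$ be i.i.d. and symmetric, with unit variance, finite sixth moment, bounded density, and a characteristic function bounded in modulus by $(1+cs^2)^{-c}$ for some $c>0$. Let the factors satisfy Assumption 2. Fix $G$ with $G_{ff}\succ0$, $G_{00}<h^2$ and $\underline\Delta(G)<0$.*

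*If $C$ is large enough and $T/N\to\kappa<1$, every test of $\Delta\le0$ with uniform asymptotic level $\alpha$ under Assumption 2 has power bounded away from one in the limit. If $\kappa=0$, its limiting power is at most $\alpha$.*

This covers Laplace errors and Student errors with more than six degrees of freedom.

## 5 Conclusion

When assets outnumber dates and the covariance matrix is unrestricted, a ranking can be established consistently only if it would survive the addition of any further asset. The robust gap (2) identifies these rankings, and the bound (3) tests them without assumptions on factor strength or nesting.

Three questions remain. We have the exact envelope only for Gaussian errors. We have not studied the finite-sample behavior of $L_T$. Finally, when $N$ is large but below $T$, fragile rankings become testable, and our test is then valid but conservative.

## 6 Appendix: Proofs

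### 6.1 Proof of Proposition 1

Put $H=\bar G-G$, and let $w=(1,-\theta')'$ attain $\delta_b^2(\bar G)$. Set $v=Hw/\sqrt{w'Hw}$, or $v=0$ if $Hw=0$. By Cauchy-Schwarz, $vv'\preceq H$. Hence $G+vv'\in\mathcal G$ and $\delta_a^2(G+vv')\le\delta_a^2(\bar G)$.

Also $(G+vv')w=\bar Gw$. So $w$ still satisfies the first-order conditions for model $b$, and it gives the same value. Therefore $\delta_b^2(G+vv')=\delta_b^2(\bar G)$, which proves part 1.

For part 2,
$$\delta_m^2(G+vv')-\delta_m^2(G)=\min_\theta\big\{(\theta-\theta_m)'G_{mm}(\theta-\theta_m)+(v_0-v_m'\theta)^2\big\}=\frac{(v_0-v_m'\theta_m)^2}{1+v_m'G_{mm}^{-1}v_m}.$$
The feasible vectors $v$ form a compact set, so the minimum in (2) is attained. ∎

### 6.2 Proof of Proposition 2

We use three lemmas. For an $M\times M$ positive semidefinite matrix $S$, put
$$\Lambda(S)=\tfrac12\{\log\det S-\mathrm{tr}\,S/n\}.$$
Let $\mathcal W_\nu$ be the Wishart law with $\nu$ degrees of freedom and scale matrix $(n/\nu)I_M$. The measure $\lambda(dS)=(\det S)^{-(M+1)/2}dS$ is invariant under $S\mapsto BSB'$ for nonsingular $B$. With respect to it, $\mathcal W_\nu$ has density (Muirhead (1982), Chapter 3)
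$$\exp\{\nu\Lambda(S)-\Psi(\nu)\},\qquad \Psi(\nu)=\frac{M\nu}2\log\frac{2n}\nu+\sum_{i=0}^{M-1}\log\Gamma\Big(\frac{\nu-i}2\Big)+\text{const}.\tag{4}$$

**Lemma 1.** *(i) If $M=T$ and $n\ge T+J+2$, then $\int(d\mathcal W_n/d\mathcal W_{n-J})^2\,d\mathcal W_{n-J}\le e^{J^2\bar\sigma^2}$.*

*(ii) If $n\to\infty$, $M/n\to\kappa<1$ and $j\ge0$ is fixed, then $\Lambda(S)-\dot\Psi(n)\xrightarrow{d}\mathcal N(-j\sigma^2,\sigma^2)$ under $\mathcal W_{n-j}$.*

**Proof.** For $s>1/2$, the second derivative of $\log\Gamma(s)$ lies between $1/s$ and $1/(s-1/2)$. Comparing sums with integrals gives, for $\nu>M+1$,
$$\frac12\log\frac{\nu+1}{\nu+1-M}-\frac M{2\nu}\ \le\ \ddot\Psi(\nu)\ \le\ \frac12\log\frac{\nu-1}{\nu-1-M}-\frac M{2\nu}.$$
The integral in (i) equals $\exp\{\Psi(n+J)-2\Psi(n)+\Psi(n-J)\}$, and $\ddot\Psi\le\bar\sigma^2$ on $[n-J,n+J]$.

In (ii), $\ddot\Psi(n+s)\to\sigma^2$ uniformly for bounded $s$. The cumulant generating function $\Psi(n-j+s)-\Psi(n-j)-s\dot\Psi(n)$ therefore tends to $-j\sigma^2s+\sigma^2s^2/2$. ∎

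Data matrices have one row per date. For a test $\varphi(F,X,Z)$ with $Z$ of size $T\times n$, the average of $\varphi(F,X,ZO)$ over uniformly distributed orthogonal matrices $O$ depends on $Z$ only through $ZZ'$. Call it $\bar\varphi(F,X,ZZ')$.

**Lemma 2.** *Let $M=T$ and $n\ge T+J+1$. Let $(F,X,Y)$ have any joint law, with $Y$ of size $T\times J$. Let $\Xi$ be a $T\times(n-J)$ standard normal matrix and $O$ a uniform orthogonal matrix, independent of each other and of $(F,X,Y)$. Put*
$$Z=\Big[\sqrt{n/(n-J)}\,\Xi,\ \ \sqrt\varepsilon\,Y\Big]O.\tag{5}$$
*If $S\sim\mathcal W_{n-J}$ is independent of $(F,X)$, then*
$$\big|E\varphi(F,X,Z)-E\bar\varphi(F,X,S)\big|\le\frac{\varepsilon\,E\|Y\|_F^2}{\sqrt{n-J-T+1}}.$$

**Proof.** We have $E\varphi(F,X,Z)=E\bar\varphi(F,X,S+\varepsilon YY')$, with $S$ independent of $(F,X,Y)$. Condition on $(F,X,Y)$. Total variation is translation invariant, so it suffices to compare $S+\varepsilon yy'$ with $S$ for each column $y$ of $Y$ and add the bounds.

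Rotate $y$ onto the first axis. The Schur complement $S_{11}-S_{12}S_{22}^{-1}S_{21}$ is independent of $(S_{12},S_{22})$. It is $n/(n-J)$ times a $\chi^2_k$ variable, where $k=n-J-T+1\ge2$. Adding $\varepsilon yy'$ shifts this variable by $\varepsilon\|y\|^2$ and leaves $(S_{12},S_{22})$ unchanged. Its density is unimodal and at most $k^{-1/2}$. The total variation distance is thus at most $\varepsilon\|y\|^2k^{-1/2}$. ∎

The next lemma shows that no covariance matrix can disguise a loss of rank. Its last step is the unbiasedness argument of Sugiura and Nagao (1968).

**Lemma 3.** *Let $\Xi$ be an $M\times\nu$ standard normal matrix, with $\nu\ge M$. For every $D\succeq0$ and every real $c$,*
$$P\{\Lambda(\Xi D\Xi')>c\}\le\mathcal W_\nu\{\Lambda>c\}.$$

**Proof.** Write $\Xi=(\Xi\Xi')^{1/2}U$, where $U$ is independent of $\Xi\Xi'$. Then $\Xi D\Xi'$ has the same eigenvalues as $BSB'$, where $S=(n/\nu)\Xi\Xi'\sim\mathcal W_\nu$ and $B=(\nu UDU'/n)^{1/2}$. Condition on $U$. If $B$ is singular, then $\Lambda=-\infty$.

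Otherwise the set $\{S:\Lambda(BSB')>c\}$ has the same finite $\lambda$-measure as $\{\Lambda>c\}$. By (4), the latter is an upper level set of the density. It therefore has the largest probability among sets of that measure. ∎

**Proof of Proposition 2.**

*Canonical form.* Repackaging leaves the testing problem unchanged. By whitening and a polar decomposition, we may assume that the alternative $P$ has $V_{22}=I$ and $A'=[G^{1/2},0]$. Write $r_t=(x_t',z_t')'$, with $\dim x_t=K+1$. Since $\Sigma_\epsilon=I-V_{21}V_{11}^{-1}V_{12}$, the $z_t$ are i.i.d. $\mathcal N(0,I_n)$ and independent of the process $(f_t,x_t)$. This law depends only on $G$ and $N$.

*Upper bound.* Let $\bar G=G+A_1'A_1\in\mathcal H$, where $A_1$ has $J$ rows. Consider assets $(x_t',y_t')'$ as in Assumption 1, with identity covariance matrix and with $A'=[G^{1/2},A_1']$. They exist because $V_{12}V_{21}=\bar G_{ff}\preceq V_{11}$, which makes the required error covariance matrix positive semidefinite. The law of $(F,X)$ is the same as under $P$, and $E\|Y\|_F^2\le T(J+h^2)$.

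Define $Z$ by (5). For each fixed $O$ and $\varepsilon>0$, the resulting $N$ assets satisfy Assumption 1 and have Gram matrix $\bar G$. A level-$\alpha$ test $\varphi$ thus rejects with probability at most $\alpha$. Average over $O$ and let $\varepsilon\downarrow0$. By Lemma 2,
$$E\bar\varphi(F,X,S)\le\alpha\quad\text{when }S\sim\mathcal W_{n-J}.$$
The power at $P$ is the same expectation with $S\sim\mathcal W_n$. Lemma 1(i) and Cauchy-Schwarz give part 1, which also settles the case $\kappa=0$.

For $0<\kappa<1$, the likelihood ratio is proportional to $e^{J\Lambda}$. The Neyman-Pearson lemma and Lemma 1(ii) give $\limsup\pi_{N,T}\le\Phi(J\sigma-z_\alpha)$.

*A test attaining the bound.* Suppose $0<\kappa<1$ and $J<\infty$, and fix $\alpha_0\in(0,\alpha)$. Let $d_t=(1,\tilde f_t',x_t')'$, of dimension $k=2K+2$, with data matrix $D$. Choose an orthogonal $T\times T$ matrix, as a measurable function of $D$, whose last $M=T-k$ rows annihilate $D$. Apply it to $Z$. Call the first $k$ rows $Z_1$ and the others $Z_2$, and put $S=Z_2Z_2'$.

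Reject when all four of the following hold:

- (a) $\|D'D/T-E_Pd_td_t'\|\le\eta_T$;
- (b) the eigenvalues of $S/n$ lie in $[(1-\sqrt\kappa)^2/2,\ 5]$;
- (c) $\|Z_1\|_F^2-k\,\mathrm{tr}\,S/M\le T^{3/4}$;
- (d) $\Lambda(S)>\dot\Psi(n)-J\sigma^2+z_{\alpha_0}\sigma$.

Under $P$, the ergodic theorem gives (a) with probability tending to one if $\eta_T\to0$ slowly enough. So do (b) and (c), because the extreme eigenvalues of $S/n$ tend to $(1\pm\sqrt\kappa)^2$ and the left side of (c) is $O_p(\sqrt T)$. By Lemma 1(ii), the power tends to $\Phi(J\sigma-z_{\alpha_0})$.

To bound the size, take any subsequence of null laws $Q$ whose rejection probabilities have a positive limit. By compactness, assume that their Gram matrices converge to some $\bar G$. Regressing the Gaussian errors of $z_t$ on those of $x_t$ gives
$$z_t=Bd_t+\Omega^{1/2}\xi_t,$$
where the $\xi_t$ are i.i.d. standard normal and independent of $D$. Given $D$, the rows of $Z_2$ are i.i.d. $\mathcal N(0,\Omega)$.

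*Step 1.* Under $Q$, the vector $d_t$ is a linear image of $(1,\tilde f_t',\zeta_t')'$, where the $\zeta_t$ are i.i.d. $\mathcal N(0,I_{K+1})$ and independent of the factors. That process has a fixed ergodic law with nonsingular second moments. Hence
$$(1-o_p(1))E_Qd_td_t'\preceq D'D/T\preceq(1+o_p(1))E_Qd_td_t'.\tag{6}$$
Since (a) has nonvanishing probability, $E_Qd_td_t'\to E_Pd_td_t'$. Thus $G_x\to G$, and $\bar G\succeq G$ by (1). The condition on $\mathcal H$ gives $\bar G\in\mathcal H$.

*Step 2.* The norm $\|S\|$ is at least $\|\Omega\|$ times a $\chi^2_M$ variable, so (b) forces $\|\Omega\|=O(1)$. Computing its conditional mean and variance, the left side of (c) is then
$$\|DB'\|_F^2+O_p\big(\sqrt T+\|DB'\|_F\big).$$
By (6), condition (c) forces $E_Q\|Bd_t\|^2\to0$.

*Step 3.* We claim that the $J$ smallest eigenvalues of $\Omega$ tend to zero. Otherwise, along a further subsequence, all but $J-1$ eigenvalues are bounded away from zero. Keep $x_t$ and the portfolios of $z_t$ along the corresponding eigenvectors. Scale the latter to have errors of unit variance.

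By Step 2, these portfolios differ from independent standard normal noise by a vector whose expected squared norm tends to zero. The retained assets therefore have covariance matrix $I+o(1)$ and $A'=[G^{1/2},0]+o(1)$, in operator norm. Their Gram matrix tends to $G$. Only $J-1$ assets were dropped, so (1) gives $\mathrm{rank}(\bar G-G)\le J-1$. This contradicts the definition of $J$.

*Step 4.* Write $S=S_0+R$, where $R\succeq0$ is the contribution of the $J$ smallest eigenvalues. By Step 3, $\mathrm{tr}\,R=o_p(T)$. On the event (b),
$$\det S_0/\det S\ge1-\mathrm{tr}(S^{-1}R)=1-o_p(1).$$
Also $\mathrm{tr}\,S\ge\mathrm{tr}\,S_0$, so $\Lambda(S)\le\Lambda(S_0)+o_p(1)$ on that event. Apply Lemma 3 to $S_0$ with $\nu=n-J$, and then Lemma 1(ii). The limiting probability that (b) and (d) both hold is at most $\alpha_0$.

The test therefore has level $\alpha$ for all large $T$. Letting $\alpha_0\uparrow\alpha$ gives the stated limit.

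*Remaining cases.* If $J=\infty$, reject whenever (a) holds. Step 1 does not involve $N$. It shows that a nonvanishing null rejection probability would produce $\bar G\in\mathcal H$ with $\bar G\succeq G$. So the size tends to zero and the power to one.

Finally, $\pi_{N,T}$ is nonincreasing in $N$, because one can append simulated noise assets without changing the Gram matrix. If $\kappa\ge1$, compare with $\lceil T/\kappa_0\rceil$ assets and let $\kappa_0\uparrow1$. The corresponding $\sigma$ diverges and $J\ge1$, so the limit is one. ∎

### 6.3 Proof of Corollaries 1 and 2

If $G_{ff}\succ0$, then $\Delta$ is continuous at every $\bar G\succeq G$. Hence $\mathcal H=\{\Delta\le0\}$ satisfies the condition of Proposition 2, and Proposition 1 gives $J\in\{1,\infty\}$. If the size of a test stays below some $\alpha<1$ along a subsequence, its limiting power against a fragile ranking along that subsequence is at most $\Phi(\sigma-z_\alpha)<1$. This proves Corollary 1.

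For Corollary 2, apply Lemma 2 with $n=N$, $J=K+1$, no $X$, and $Y$ equal to the first $K+1$ assets of the canonical form. Each $O$ and $\varepsilon$ gives a repackaging of the original market. As $\varepsilon\downarrow0$, the average rejection probability tends to a number that does not depend on $G$. Taking $G\in\mathcal H$ shows that this number is at most $\alpha$. ∎

### 6.4 Proof of Proposition 3

We use two facts from Rio (2017), Chapters 1 and 5. By Davydov's inequality, a covariance between variables $l$ dates apart is at most a constant times the product of their $L^3$ norms and the cube root of the mixing coefficient. By Berbee's lemma, $j$ blocks separated by $l$ dates can be made independent outside an event of probability at most $j$ times that coefficient.

**Lemma 4.** *Fix the portfolio weights and $g$. Let $\omega_x^2$ be the long-run variance of $\chi_t=\langle g,\psi_t^x-E\psi_t^x\rangle$. The following hold uniformly over these choices and over Assumption 2.*

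*(i) $\hat\vartheta-\vartheta_x=T_1^{-1}\sum_t(\psi_t^x-E\psi_t^x)+O_p(1/T)=O_p(T^{-1/2})$.*

*(ii) $\hat\omega^2=\omega_x^2+O_p(1/\ell)$.*

*(iii) If $\omega_x\ge\tau_T^{-2}$, then $\sqrt{T_1}\langle g,\hat\vartheta-\vartheta_x\rangle/\omega_x\xrightarrow{d}\mathcal N(0,1)$. Otherwise the numerator is $O_p(\tau_T^{-2})$.*

**Proof.** All quantities are invariant to repackaging $x_t$, so take $\mathrm{Var}(x_t)=I$. Then $\|Ex_t\|\le h$, and $(\tilde x_t,\tilde f_t)$ has bounded dimension and bounded sixth moments. By Davydov's inequality, its sample means and covariances have errors $O_p(T^{-1/2})$. A Taylor expansion of the Gram matrix gives (i).

A sum of $j$ consecutive $\chi_t$, divided by $\sqrt j$, has variance $\omega_x^2+O(1/j)$ and $L^3$ norm $O(\sqrt j)$. Since $Te^{-\ell/C}\to0$, the odd batches can be treated as independent, and so can the even ones. For independent centered variables, $E|\sum_iU_i|^{3/2}\le2\sum_iE|U_i|^{3/2}$. The average of the squared normalized batch sums is therefore within $O_p(\ell(T/\ell)^{-1/3})$ of its mean. Estimating the coefficients of the quadratic polynomial $\chi_t$ changes $\hat\omega$ by $O_p(\sqrt{\ell/T})$. This proves (ii).

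For (iii), alternate blocks of lengths $\ell^2$ and $\ell$. The short blocks contribute $O_p(\ell^{-1/2})=o_p(\tau_T^{-2})$ to the normalized sum. The long blocks can be made independent. If $\omega_x\ge\tau_T^{-2}$, their Lyapunov ratio is $O(\tau_T^6\ell^4/\sqrt T)\to0$. In the other case, use Chebyshev's inequality. ∎

**Proof of Proposition 3.** By Berbee's lemma, we may treat the first $T_0$ and last $T_1$ dates as independent, and condition on the former. By Lemma 4, the point $\vartheta_x\in\mathcal T$ satisfies the first inequality in (3) with probability tending to one.

If $\omega_x<\tau_T^{-2}$, it also satisfies the second with probability tending to one. Otherwise $\hat\omega+1/\tau_T\ge\omega_x$ with probability tending to one, and the second inequality holds with limiting probability at least $1-\alpha$. When both hold, (1) gives
$$L_T\le\underline\Delta(\vartheta_x)\le\underline\Delta(\vartheta).\qquad∎$$

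### 6.5 Proof of Proposition 4

*Part 1.* The function $\underline\Delta$ is lower semicontinuous on $\mathcal T$ at $\vartheta_0$. Indeed, along any sequence tending to $\vartheta_0$, near-minimizers in Definition 1 have a convergent subsequence. Their limit is feasible at $\vartheta_0$, and $\Delta$ is continuous there. The set in (3) shrinks to $\vartheta_0$ in probability, which proves the claim.

*Part 2.* We have $\hat\vartheta\in\mathrm{span}\,\mathcal T$. With probability tending to one, the ball in (3), taken within that span, lies in $\mathcal T$. Uniformly on the ball,
$$\underline\Delta(u)=\underline\Delta(\vartheta)+\|\nabla\|\langle g,u-\vartheta\rangle+o_p(T^{-1/2}).$$
Since $\hat\omega=O_p(1)$ and $\tau_T\to\infty$, the minimum of $\langle g,u\rangle$ is reached on the boundary of the half-space in (3). Using $\vartheta_x-\vartheta=o_p(T^{-1/2})$ and $T_1/T\to1$,
$$\sqrt T(L_T-\underline\Delta)=\|\nabla\|\big\{\sqrt{T_1}\langle g,\hat\vartheta-\vartheta_x\rangle-z_\alpha\hat\omega\big\}+o_p(1).$$
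By (1) and Assumption 2(ii), the $L^6$ norm of $q_t-q_t^x$, given the portfolio weights, is $o_p(1)$. So the $L^3$ norm of $\psi_t-\psi_t^x$ is $o_p(1)$, and Davydov's inequality gives $\|\nabla\|\omega_x-\omega=o_p(1)$. Lemma 4 completes the proof.

*Part 3.* Use the canonical form of Section 6.2, in which the span of $x_t$ contains the traded factors. Put $\chi_t=\langle\nabla,\psi_t-E\psi_t\rangle/\omega$ and fix $s_1>s$. Tilt the law of $(f_t,x_t)$ by a density proportional to $\exp(-s_1\chi_t/\sqrt T)$.

Because $\chi_t$ is quadratic, the tilted law is Gaussian for large $T$. It preserves the identities that define traded factors. Its robust gap is
$$\underline\Delta-s_1\omega/\sqrt T+O(1/T)<\underline\Delta-s\omega/\sqrt T .$$
By Proposition 1, one additional Gaussian asset brings $\Delta$ down to this gap. Conceal that asset by (5), with $J=1$.

Let $\varphi$ be the indicator of $L_T^*>\underline\Delta-s\omega/\sqrt T$. By coverage and Lemma 2, $E\bar\varphi\le\alpha+o(1)$ when $(F,X)$ has the tilted law and $S\sim\mathcal W_{n-1}$ is independent of it. The log likelihood ratio of this law to the true one is a sum of two independent terms. The first tends to $\mathcal N(-s_1^2/2,s_1^2)$ by the central limit theorem. The second tends to $\mathcal N(-\sigma^2/2,\sigma^2)$ by (4) and Lemma 1.

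The Neyman-Pearson lemma bounds the limiting power by $\Phi(\sqrt{s_1^2+\sigma^2}-z_\alpha)$. Let $s_1\downarrow s$. ∎

### 6.6 Proof of Proposition 5

Divide the returns by $\sqrt N$. Their covariance matrix is then $\Sigma$, and $W=\Sigma^{-1}A=\Sigma U$ with $\|U\|=O(1)$. Davydov's inequality, applied entry by entry, and $\mathrm{tr}\,\Sigma=O(1)$ give
$$\|\hat\Sigma-\Sigma\|_F+\|\hat A-A\|_F=O_p(T_0^{-1/2}).$$
Hence $\hat\Sigma+\gamma I\succeq(\Sigma+\gamma I)/2$ with probability tending to one. Since $\hat W-W=(\hat\Sigma+\gamma I)^{-1}(\hat A-\hat\Sigma W-\gamma\Sigma U)$, on that event
$$\|\Sigma^{1/2}(\hat W-W)\|\le2\big\|(\Sigma+\gamma I)^{-1/2}(\hat A-\hat\Sigma W-\gamma\Sigma U)\big\|=O_p\big((\gamma T_0)^{-1/2}+\gamma\big).$$
By the projection property in (1), $G-G_x\preceq(\hat W-W)'\Sigma(\hat W-W)$. The right side is $O_p(T_0^{-2/3})$. ∎

### 6.7 Proof of Proposition 6

We conceal the extra asset by conditioning the errors on a random linear combination. Below, $C_1$ denotes constants that depend only on the law of $\xi_{it}$.

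**Lemma 5.** *(i) Let $U$ have $d\le2$ orthonormal columns and rows $U_i$. If $\sum_i\|U_i\|^4$ is small enough, the density of $U'\xi_t$ is uniformly within $C_1\sum_i\|U_i\|^4$ of the standard normal density.*

*(ii) Let $u$ be a unit vector with $\max_i|u_i|\to0$, and let $s\to0$. Uniformly over unit vectors $w\perp u$, the conditional moments $E[(w'\xi_t)^j\mid u'\xi_t=s]$ tend to $0$ for $j=1$, tend to $1$ for $j=2$, and are at most $C_1$ for $j=6$.*

**Proof.** Let $\phi$ be the characteristic function of $\xi_{it}$, and take $c\le1/2$. Suppose $\max_ia_i^2\le\eta\|a\|^2$. By concavity,
$$\log(1+ca_i^2)\ge\frac{a_i^2}{\eta\|a\|^2}\log(1+c\eta\|a\|^2).$$
For a small fixed $\eta$, the product of the $|\phi(a_i)|$ with any six factors omitted is therefore at most $C_1(1+\|a\|)^{-10}$. This remains true if some factors are replaced by $e^{-a_i^2/2}$.

For (i), use $|\phi(s)-e^{-s^2/2}|\le C_1s^4$, replace the factors one at a time, and apply Fourier inversion.

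For (ii), the conditional moment times the density of $u'\xi_t$ is the inverse Fourier transform of $E[(w'\xi_t)^je^{\mathrm i\lambda u'\xi_t}]$. Expand the power and group equal indices. An index occurring once contributes at most $|\lambda u_iw_i|$, and these terms sum to at most $|\lambda|$. An index occurring more often contributes at most $C_1w_i^2$. For $j\le6$, the transform is thus bounded by $C_1(1+|\lambda|)^{-4}$.

For fixed $\lambda$, use $\dot\phi(\lambda u_i)=-\lambda u_i(1+o(1))$, $\ddot\phi(\lambda u_i)=-1+o(1)$, and $w'u=0$. The transform tends to $0$ for $j=1$ and to $e^{-\lambda^2/2}$ for $j=2$. Dominated convergence and (i) give the result. ∎

**Proof of Proposition 6.**

*The extra asset.* Repackage so that $r_t=Be_t+\xi_t$, with $e_t=(1,\tilde f_t')'$. The matrix $B'B$ is determined by $G$, and $G_{ff}\prec V_{11}$. By Proposition 1 and continuity, one extra asset makes $\Delta<0$ while keeping both constraints of $\mathcal G$ strict.

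After subtracting a portfolio of the existing assets and rescaling, this asset has the first two moments of $b'e_t+\zeta_t$. Here $b$ is fixed and $\zeta_t$ is independent noise, which we take to be uniform. Truncate $b'e_t$ at a level high enough to preserve the strict inequalities. Call the resulting bounded return $y_t$.

*The null laws.* Fix $L>4$. Draw $u$ uniformly from the unit sphere of an $n$-dimensional space orthogonal to the columns of $B$, where $n=N-K-1$. Condition on $\sum_iu_i^4\le L/N$. By Markov's inequality, this event has probability at least $1-4/L$ for large $N$.

Under $Q_u$, draw the process $(f_t,y_t)$ first. Then draw the $\xi_t$ independently from their original law conditioned on $u'\xi_t=y_t/N$. The assets are a repackaging of $y_t$ and $Be_t+(I-uu')\xi_t$. By Lemma 5(ii), their Gram matrix tends to that of the enlarged market, uniformly in $u$, and Assumption 2(ii) holds. The mixing coefficients are those of the factors. So $Q_u$ is a null law satisfying Assumption 2 for large $N$.

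*The second moment.* Let $p_u$ be the density of $u'\xi_t$ under the alternative $P$, and let $k_t$ be the density of $y_t/N$ given $f_t$. Then
$$\frac{dQ_u}{dP}=\prod_{t=1}^T\frac{k_t(u'\xi_t)}{p_u(u'\xi_t)}.$$
On the support of $k_t$, Lemma 5(i) gives $p_u\ge(2\pi)^{-1/2}(1-O(1/N))$.

Take two independent draws $u,\bar u$, and put $\rho=u'\bar u$. The joint density of $(u'\xi_t,\bar u'\xi_t)$ is at most $(1-\rho^2)^{-1/2}$ times the supremum of the density of the projection of $\xi_t$ on their span. If $1-\rho^2\ge\eta$, Lemma 5(i) bounds that supremum by $(2\pi)^{-1}(1+O(1/N))$, with a constant depending on $L$ and $\eta$. In all cases it is at most $C_1$. Indeed, for independent variables with uniformly bounded densities, every two-dimensional orthogonal projection has a density bounded independently of $N$ (Rudelson and Vershynin (2015), Theorem 1.1).

Let $\bar Q$ be the mixture of the $Q_u$. It follows that, for a constant $C_2=C_2(L,\eta)$,
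$$E_P\Big(\frac{d\bar Q}{dP}\Big)^2\le\frac{1}{(1-4/L)^2}\,E\Big[(1-\rho^2)^{-T/2}\big(e^{C_2T/N}+C_1^T\,1\{1-\rho^2<\eta\}\big)\Big],$$
where $\rho$ now has density proportional to $(1-\rho^2)^{(n-3)/2}$. The term with the indicator is $O(\sqrt n\,C_1^T\eta^{(n-3-T)/2})$, which vanishes for small $\eta$. A beta integral gives $E(1-\rho^2)^{-T/2}\to(1-\kappa)^{-1/2}$. Hence
$$\limsup E_P(d\bar Q/dP)^2\le(1-4/L)^{-2}e^{C_2\kappa}(1-\kappa)^{-1/2}.$$

The test accepts under $\bar Q$ with probability at least $1-\alpha-o(1)$. By Cauchy-Schwarz, its acceptance probability under $P$ is bounded away from zero. If $\kappa=0$, let $L\to\infty$. The limiting total variation distance between $P$ and $\bar Q$ then tends to zero, so the limiting power is at most $\alpha$. ∎
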